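# Harmonic and Gain-Sensitive Margins in Normalized Deep Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalization layer in front of the readout hides the rest of a network from existing margin theory: almost all of the parameter norm ends up in the readout, while the layers below it determine the classifier. We identify the implicit bias of these layers, for an $L$-homogeneous backbone followed by RMS normalization with any stabilizer $\varepsilon>0$ and a head of degree $D$. Once the exponential loss is small enough to separate the data, gradient flow collapses the normalized features to two points, and the backbone converges in direction. The limit is governed by a second margin problem, which changes at the sharp threshold $D=2L/(L+1)$. With a trainable gain it is the usual hard margin. Without one it is a "harmonic margin", which depends on every sample and on the sample weights. Loss minimization under a diverging norm constraint maximizes this margin globally. Gradient flow reaches a KKT point for every two-layer backbone, and the global optimum for fully connected linear backbones of any depth. In general its limit is stationary subject to a fixed rank of the training features, and we show that from depth three this constraint can bind.

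## 1. Introduction

An overparameterized network can classify its training set correctly in many ways, and the training procedure decides which of them is learned. For homogeneous networks, the deciding principle is margin maximization. Many current architectures, however, end with a normalization layer (Ba et al., 2016; Zhang & Sennrich, 2019) followed by a readout:

$$f(x)=v(\zeta)^\top\mathcal N\big(V\phi(\xi;x)\big),\qquad \mathcal N(h)=\frac{h}{\sqrt{\|h\|^2+\varepsilon}}.\tag{1}$$

We call $\theta=(V,\xi)$ the *backbone* and $\zeta$ the *head*. The head consists of the readout vector and, if there is one, the gain of the normalization layer.

Since $\mathcal N$ is bounded, the margin of (1) can diverge only through the head. Moreover, every backbone that separates the data along a single output direction attains the maximum margin to leading order, once it is scaled up. Leading-order margin maximization therefore places no restriction on the decision boundary.

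We look for the criterion that does restrict it. In the terminology of Nacson et al. (2019), we study the backbone along

- the "optimization path" of unregularized gradient flow;
- the "constrained path" of loss minimizers under a growing norm budget.

We first review what is known about these paths.

**Homogeneous models:** Weak regularization leads to maximum margin for linear predictors (Rosset et al., 2004) and homogeneous networks (Wei et al., 2019). Gradient descent does the same for linear predictors (Soudry et al., 2018). For homogeneous networks, Nacson et al. (2019) related its limit to stationary points of the margin problem, assuming convergence and a constraint qualification. Lyu & Li (2020) and Ji & Telgarsky (2020) removed these assumptions. Our proofs use the smoothed margin of the former and the o-minimal approach of the latter.

**Non-homogeneous models:** Nacson et al. (2019) found that parameters of different degrees are regularized in order of priority along the constrained path. They left the optimization path open. Cai et al. (2025) treated nearly homogeneous networks, and left normalization layers to future work. Do et al. (2026) proved that gradient flow converges in direction for every definable $C^1$ loss. For model (1), the limit direction of the full parameter vector has a zero backbone component, so it does not determine the classifier. We prove convergence of the backbone at its own, smaller, scale.

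**Normalization layers:** Kunin et al. (2023) analyzed quasi-homogeneous models, a class that includes (1). Their margin problem penalizes only the head, and its global optima exhibit neural collapse (Papyan et al., 2020). Applied to (1), their convergence assumption requires the unscaled backbone to converge. We show that it always diverges. Cao et al. (2023) proved that batch normalization drives linear models and single-filter linear convolutional networks to uniform margins. We consider normalization of each sample separately, after a nonlinear backbone.

**Sample weights:** Byrd & Lipton (2019) observed that the effect of importance weights fades during training, and Nacson et al. (2019) asked whether weights can influence the asymptotic solution. For linear predictors, polynomially tailed losses give limits other than maximum margin (Ji et al., 2020), and these limits depend on the weights (Wang et al., 2022). We show that a normalization layer produces such a limit from the exponential loss, and that a trainable gain removes the effect.

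### Contributions

We consider binary classification with the weighted exponential loss. The only assumption on the trajectory is that the loss falls below the usual separation threshold.

We show that along the optimization path,

- The normalized features collapse to two antipodal points. This holds on the training set and at every input off the limiting decision boundary.
- The backbone norm grows as the $(L+1)$-th root of the head norm, and the backbone converges in direction. See Theorem 2.

We then identify the criterion that selects the backbone:

- For a head of degree $D>2L/(L+1)$, it is the hard margin $\min_n a_n$, where $a_n$ are the margins of the unnormalized backbone. This covers a trainable gain, for every $L$.
- For $D<2L/(L+1)$, it is the harmonic margin $(\sum_n\omega_na_n^{-2})^{-1/2}$, where $\omega_n$ are the sample weights. This covers a linear readout without a gain, for every $L\ge2$.
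- The constrained path maximizes this margin globally. See Theorem 1.

Finally, we compare the two paths:

- The limit of gradient flow is stationary for the same margin, subject to a fixed rank of the training features. For $L=2$, and in several other cases, the rank constraint can be dropped. See Theorem 3 and Corollary 1.
- For $L\ge3$ it cannot be dropped in general. See Example 2.

## 2. Preliminaries and Basic Results

Fix $\varepsilon>0$, data $(x_n,y_n)_{n\le N}$ with $y_n=\pm1$, and weights $\omega_n>0$ with $\sum_n\omega_n=1$. The loss is

$$\mathcal L(\zeta,\theta)=\sum_{n=1}^N\omega_n\exp(-y_nf(x_n)).$$

Here $V\in\mathbb R^{p\times m}$, and all norms are Euclidean or Frobenius.

**Assumption 1 (Backbone).** For each $x$, the map $\xi\mapsto\phi(\xi;x)\in\mathbb R^m$ is locally Lipschitz, positively homogeneous of degree $L-1\ge1$, and definable in an o-minimal structure containing the exponential function.

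This holds when $V\phi$ is a bias-free $L$-layer network with ReLU or leaky ReLU activations, convolutions and pooling.

**Assumption 2 (Head).** The head is one of the following, and its degree $D$ differs from $D_*:=2L/(L+1)$.

- *No gain:* $\zeta=w$ and $v=\|w\|^{D-1}w$, with real $D\ge1$. The case $D=1$ is the linear readout.
- *Scalar gain:* $\zeta=(\sigma,w)$ and $v=\sigma w$, with $D=2$.
- *Vector gain:* $\zeta=(\sigma,w)$ and $v=\sigma\odot w$, with $D=2$.

Since $1<D_*<2$, no integer degree is excluded. We allow real $D$ in order to locate the threshold. The customary factor $\sqrt p$ in RMS normalization can be absorbed by rescaling the parameters and $\varepsilon$. Layer normalization without affine parameters, followed by a linear readout, is the same model on the subspace of centered vectors.

Write $\rho=\|\zeta\|$, $r=\|\theta\|$, $s=\|v\|$ and $u=v/s$. Let $\Phi(\xi)\in\mathbb R^{m\times N}$ have columns $\phi_n=y_n\phi(\xi;x_n)$. We split $V$ along the readout direction:

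$$A=V^\top u,\quad B=V-uA^\top,\quad a_n=A^\top\phi_n,\quad b_n=B\phi_n,\quad H_n=\sqrt{a_n^2+\|b_n\|^2+\varepsilon}.$$

Then $y_nf(x_n)=s(1-\delta_n)$, where

$$\delta_n=1-\frac{a_n}{H_n}\in(0,2),\qquad \delta_n(2-\delta_n)=\frac{\|b_n\|^2+\varepsilon}{H_n^2}.\tag{2}$$

Consequently

$$F:=-\log\mathcal L=s(1-G),\qquad G:=\frac1s\log\sum_n\omega_ne^{s\delta_n}.\tag{3}$$

Let $\lambda_n=\omega_ne^{s(\delta_n-G)}$ be the share of the loss due to sample $n$. Put $\Delta=\sum_n\lambda_n\delta_n$ and $K=\log(1/\omega_{\min})$.

**Lemma 1.** We have

$$\omega_{\min}\delta_{\max}\le\sum_n\omega_n\delta_n\le G\le\Delta\le\delta_{\max}\le G+\frac Ks,\qquad \Delta\le e^{s\delta_{\max}}\sum_n\omega_n\delta_n.$$

*Proof.* The second inequality is Jensen's. The third holds because $s(\Delta-G)=\sum_n\lambda_n\log(\lambda_n/\omega_n)\ge0$. Keeping one term in (3) gives $\delta_{\max}\le G+K/s$. The final bound follows from $\lambda_n\le\omega_ne^{s\delta_{\max}}$. The others are immediate. ∎

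Thus $G$ is essentially the mean of the $\delta_n$ when $sG$ is small, and their maximum when $sG$ is large.

### 2.1 The Optimization Path

The optimization path is a locally absolutely continuous curve on $[0,\infty)$ with $\frac{d}{dt}(\zeta,\theta)\in-\partial\mathcal L(\zeta,\theta)$ for almost every $t$. Here $\partial$ is the Clarke subdifferential.

**Assumption 3 (Separation).** $\mathcal L<\omega_{\min}$ at some time $t_0$.

For uniform weights this is the condition of Lyu & Li (2020).

### 2.2 The Constrained Path

The constrained path at radius $R$ is the set of minimizers of $\mathcal L$ subject to $\rho^2+r^2\le R^2$.

### 2.3 The Backbone Margin

For $\eta=(A,\xi)$, the numbers $a_n(\eta)=y_nA^\top\phi(\xi;x_n)$ are the margins of an ordinary $L$-homogeneous network with scalar output.

**Definition 1 (Backbone margin).** For a unit vector $\eta$ with all $a_n(\eta)>0$, let

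$$\gamma(\eta)=\begin{cases}\Big(\sum_n\omega_n\,a_n(\eta)^{-2}\Big)^{-1/2}&\text{if }D<D_*\quad\text{(harmonic margin)},\\[4pt]\min_na_n(\eta)&\text{if }D>D_*\quad\text{(hard margin)}.\end{cases}$$

For other unit vectors let $\gamma(\eta)=0$. Put $\gamma^*=\max_{\|\eta\|=1}\gamma(\eta)$.

For linear predictors, maximizing the harmonic margin is the hard-constraint form of distance-weighted discrimination (Marron et al., 2007), with exponent two (Wang & Zou, 2018).

## 3. Constrained Path Converges to Maximum Backbone Margin

We begin with the constrained path, where a short calculation shows the origin of the threshold.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\gamma^*>0$. Along the constrained path, $B=0$ for large $R$, $r\asymp R^{1/(L+1)}$, and $\gamma(\eta/r)\to\gamma^*$. With a vector gain, also $\|u\|_1\to1$.

*Proof.* Let $\varkappa=\max_{\|\zeta\|=1}\|v(\zeta)\|$, and let $\eta^*$ attain $\gamma^*$. Consider a backbone with $B=0$, direction $\eta^*$ and norm $R^{1/(L+1)}$. Spend the remaining norm on a head attaining $\varkappa$. Both $r^2/R^2$ and $G$ are then $O(R^{-D_*})$. Hence every minimizer satisfies

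$$\frac{F}{\varkappa R^D}=\frac{s}{\varkappa\rho^D}\cdot\Big(\frac\rho R\Big)^D\cdot(1-G)\ge1-O(R^{-D_*}).$$

Each factor is at most one, so each is $1-O(R^{-D_*})$.

The second factor gives $r=O(R^{1/(L+1)})$. The third, with Lemma 1 and (2), gives $\delta_n\to0$ and $H_n^2\ge cR^{D_*}$. Since $H_n^2\le Cr^{2L}+\varepsilon$, we obtain $r\asymp R^{1/(L+1)}$ and $a_n\asymp r^L$. For a vector gain, $s\le\|v\|_1\le\rho^2/2=\varkappa\rho^2$, so the first factor gives $\|u\|_1\to1$.

If $B\ne0$, setting it to zero does not increase the loss, and spending the freed norm on the head strictly decreases it. So $B=0$. Now (2) gives $\delta_n=(1+o(1))\varepsilon/(2a_n^2)$, and therefore

$$sG\asymp R^{D-D_*}.$$

On either side of the threshold, Lemma 1 yields

$$G=(1+o(1))\frac{\varepsilon}{2r^{2L}\gamma(\eta/r)^2}.$$

The same formula holds if we keep $\zeta$ and $r$ and replace $\eta/r$ by $\eta^*$. Optimality gives $\gamma(\eta/r)\ge(1-o(1))\gamma^*$. ∎

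**Theorem 1 implications:** The selection is lexicographic. The leading order forces the features to collapse, and the next order chooses among the collapsing backbones. With a vector gain, the features also concentrate on one coordinate. This resembles the outlier coordinates that Kovaleva et al. (2021) found in normalization layers.

**Role of the stabilizer:** Definition 1 does not involve $\varepsilon$, but $\varepsilon$ must be positive. When $\varepsilon=0$, gradient flow conserves $\|\theta\|$. If in addition $p=1$, the backbone does not move at all.

## 4. Gradient Flow in Normalized Models

Assumptions 1–3 hold throughout this section. Constants may depend on the trajectory. We write $o_\rho$ for any quantity that is $O(\rho^{-\kappa})$ for some $\kappa>0$.

### 4.1 Optimization Path Collapses the Features and Converges in Direction

The usual smoothed margin controls only the head. The backbone minimizes $G$, an objective that changes as the head grows and rotates. We first show that the two move on separate scales.

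**Lemma 2.** After time $t_0$, both $\rho$ and $r$ increase, $s\asymp\rho^D\asymp\log t$, and $r\ge c\rho^{1/(L+1)}$. The quantities $G$, $r/\rho$, $\|B\|/r$ and $\|du/d\log\rho\|$ are all $o_\rho$.

*Proof.* See Appendix B. ∎

Next we show that the backbone cannot degenerate, and that it grows at the same rate as on the constrained path.

**Lemma 3.** We have $r\asymp\rho^{1/(L+1)}$, $a_n\asymp r^L$ and $\|B\|=O(1)$. Moreover, $r^{2L}G$ converges to a positive limit.

*Proof.* See Appendix C. ∎

**Theorem 2.** The curves $u(t)$ and $\theta(t)/\|\theta(t)\|$, $t\ge t_0$, have finite length. Their limits have the form $\bar u$ and $(\bar u\bar A^\top,\bar\xi)$, where $\bar\eta=(\bar A,\bar\xi)$ is a unit vector with all $a_n(\bar\eta)>0$. For every input $x$ with $\bar A^\top\phi(\bar\xi;x)\ne0$,

$$\mathcal N\big(V\phi(\xi;x)\big)\to\operatorname{sign}\big(\bar A^\top\phi(\bar\xi;x)\big)\,\bar u,\qquad \frac{f(x)}{s}\to\operatorname{sign}\big(\bar A^\top\phi(\bar\xi;x)\big).$$

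*Proof.* See Appendix D. ∎

The limiting classifier is therefore that of the homogeneous network $\bar\eta$.

### 4.2 Optimization Path Converges to Stationary Points of the Backbone Margin

We write $\partial\Phi(\xi)$ for the Clarke Jacobian, and $J^*$ for the adjoint of $J\in\partial\Phi(\xi)$.

**Definition 2 (Stationary points).** Let $\eta=(A,\xi)$ be a unit vector with all $a_n(\eta)>0$. A nonzero $\mu\in\mathbb R_+^N$ is *admissible* if

- for the harmonic margin, $\mu_n$ is proportional to $\omega_na_n(\eta)^{-3}$;
- for the hard margin, $\mu_n=0$ whenever $a_n(\eta)>\min_ja_j(\eta)$.

We call $\eta$ a *KKT point* if $A=\Phi(\xi)\mu$ and $\xi=J^*[A\mu^\top]$ for some admissible $\mu$ and some $J\in\partial\Phi(\xi)$. For smooth $\Phi$, this reads $\eta=\sum_n\mu_n\nabla a_n(\eta)$.

We call $\eta$ *stationary at fixed rank* if $A=\Phi(\xi)\mu$ for some admissible $\mu$, and there are $\xi_i\to\xi$, $J_i\in\partial\Phi(\xi_i)$ and $Z_i\in\mathbb R^{m\times N}$ with

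$$J_i^*[A\mu^\top-Z_i]\to\xi,\qquad Z_i\Phi(\xi_i)^\top\to0,\qquad\Phi(\xi_i)^\top Z_i\to0.\tag{4}$$

**Remark 1.** The matrices $Z$ with $Z\Phi^\top=0$ and $\Phi^\top Z=0$ form the normal space at $\Phi$ to the matrices of the same rank. So (4) is a sequential KKT condition, in the spirit of Andreani et al. (2011), for maximizing $\gamma$ with $\operatorname{rank}\Phi$ held fixed. Suppose the constraint qualification holds that $J^*Z\ne0$ for every nonzero normal $Z$ and every $J\in\partial\Phi(\xi)$. Then $Z_i$ is bounded, since otherwise a limit point of $Z_i/\|Z_i\|$ would violate it. Passing to a limit in (4) gives the exact KKT conditions of the rank-constrained problem.

**Theorem 3.** The limit $\bar\eta$ is stationary at fixed rank, for the harmonic margin if $D<D_*$ and for the hard margin if $D>D_*$. It is a KKT point in each of the following cases:

1. $L=2$.
2. The rank of $\Phi$ is constant near $\bar\xi$. This holds, for example, if $\Phi(\bar\xi)$ has full rank.
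3. $V(0)=0$, and the head is a linear readout or has a scalar gain.

*Proof.* See Appendix E. ∎

**Corollary 1.** Let $\phi(\xi;x)=W_{L-1}\cdots W_1x$, with any $L\ge2$. The limiting linear predictor has the direction of the unique maximizer of its margin $\gamma$ over unit vectors. This is the hard-margin SVM for a head with a gain, and the harmonic-margin solution for a linear readout.

*Proof.* Put $z_n=y_nx_n$, $W_L=V$ and $\beta=\bar W_1^\top\cdots\bar W_{L-1}^\top\bar A$. The flow conserves $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ (Arora et al., 2018). These differences vanish in the normalized limit, so $(\bar W_1^\top\bar W_1)^L=\beta\beta^\top$. Hence $\bar W_1^\top\bar W_1=c\beta\beta^\top$ with $c>0$.

For any vector $z$, the variation $W_1z_1z^\top$ of $W_1$ changes $\phi_n$ by $(z^\top z_n)\phi_1$. By (4), its pairing with $Z_i$ tends to zero. The first limit in (4) then gives

$$c(\beta^\top z_1)(\beta^\top z)=(\beta^\top z_1)\sum_n\mu_nz_n^\top z.$$

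Since $\beta^\top z_1>0$, we get $c\beta=\sum_n\mu_nz_n$. Both margins are concave and $1$-homogeneous on the cone of separating predictors, so this condition is sufficient for optimality. Strict convexity of the ball gives uniqueness. ∎

**Example 1: sample weights.** Take a linear backbone and orthonormal inputs. By Corollary 1, the limiting predictor is proportional to

$$\sum_n\omega_n^{1/4}y_nx_n\quad\text{for a linear readout},\qquad\sum_ny_nx_n\quad\text{with a gain}.$$

One trainable scalar, which does not change the set of representable functions, decides whether the weights affect the limit. If one input is repeated $N-1$ times and a second appears once, the unweighted loss without a gain gives a hard margin of order $N^{-1/4}$. With a gain it gives $1/\sqrt2$.

**Example 2: the rank constraint can bind.** Let $L\ge3$ be an integer, $p=m=2$ and $\varepsilon=1$. Take the two samples $((1,1),+1)$ and $((-1,1),-1)$ with equal weights, and

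$$\phi(\xi;x)=\xi_1^{L-2}\big((\xi_1+\xi_2)x^{(1)},\ \xi_2x^{(2)}\big).$$

For each head there is a trajectory satisfying Assumption 3 whose limit $\bar\eta$ is not a KKT point. See Appendix F.

In this example, the bounded matrix $B$ disappears from the normalized limit but still penalizes any new feature direction. At depth two, a persistent penalty of this kind would consume an unbounded amount of $\|B\|^2$, which is impossible. From depth three it consumes only a finite amount. The constrained path has $B=0$ and is unaffected, so the two paths can differ even to first order.

## 5. Summary

We determined the criterion that selects the classifier behind a final normalization layer. The head takes almost all of the norm and forces the features to collapse. The backbone then follows its own margin problem: the hard margin with a trainable gain, and the weighted harmonic margin without one. The constrained path solves this problem globally. The optimization path converges to a stationary point of it, subject to a rank constraint that is vacuous at depth two and can bind from depth three.

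The results are asymptotic, on a time scale logarithmic in $t$. They cover binary labels, gradient flow and one normalization layer. We have not treated several classes, where collapse is itself a nontrivial constraint, or normalization inside the backbone. Example 2 uses a symmetric initialization, and we do not know how often the rank constraint binds in randomly initialized ReLU networks.

# Appendix

## A. Auxiliary Results

We use three standard facts.

- Every element of $\partial\mathcal L$ is given by the ordinary chain rule with some $J\in\partial\Phi(\xi)$ (Clarke, 1983, Theorem 2.6.6).
- Along a locally absolutely continuous curve $\xi(t)$, at almost every $t$, we have $\frac d{dt}\Phi(\xi)=J\frac{d\xi}{dt}$ for all $J\in\partial\Phi(\xi)$ (Davis et al., 2020, Theorem 5.8, applied to each entry).
- The map $\partial\Phi$ is locally bounded and has a closed, definable graph. By homogeneity, $J\xi=(L-1)\Phi(\xi)$ and $\partial\Phi(c\xi)=c^{L-2}\partial\Phi(\xi)$ for $c>0$.

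Differential relations below hold almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

Regard $G$ as a function of $(s,u,\theta)$. Then $s\,\partial_sG=\Delta-G$. Its gradient $g=(g_V,g_\xi)$ in $\theta$, computed with $J$, is given by

$$-g_V=\sum_n\lambda_nd_n\phi_n^\top,\qquad -g_\xi=J^*\big[V^\top(\lambda_1d_1,\dots,\lambda_Nd_N)\big],\qquad d_n=\frac{(\|b_n\|^2+\varepsilon)u-a_nb_n}{H_n^3}.\tag{5}$$

Define

$$E=\sum_n\lambda_n\frac{\varepsilon a_n}{H_n^3},\qquad E_\perp=\sum_n\lambda_n\frac{\|b_n\|^2a_n}{H_n^3},\qquad S=E+E_\perp=\sum_n\lambda_n\delta_n(1-\delta_n)(2-\delta_n).$$

From (5) and $J\xi=(L-1)\Phi$,

$$-\langle g,\theta\rangle=LE,\qquad\langle g_V,B\rangle=E_\perp,\qquad-\langle g_V,uA^\top\rangle=S.\tag{6}$$

Let $g_\perp$ be the part of $g$ orthogonal to $\theta$, and set

$$\alpha=r\|g_\perp\|/G,\qquad\chi=E/G.$$

The spherical gradient of $G$ in $u$ is $\nabla_uG=-\sum_n\lambda_nb_n/H_n$. It satisfies

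$$\|\nabla_uG\|\le C\sqrt G,\qquad\|\nabla_uG\|\le r\|g_\perp\|=\alpha G.\tag{7}$$

The first bound follows from (2) and Lemma 1. For the second, take a unit vector $u_1\perp u$ and put $\Omega=u_1u^\top-uu_1^\top$. Rotating $u$ and $V$ together leaves $G$ unchanged, so $\nabla_uG^\top u_1=-\langle g_V,\Omega V\rangle$. The vector $(\Omega V,0)$ is orthogonal to $\theta$ and has norm at most $r$.

## B. Proof of Lemma 2

**Step 1: the head provides a clock.** This step adapts the argument of Lyu & Li (2020). The loss is nonincreasing. For $t\ge t_0$ we therefore have

$$0<F-K\le\min_ns(1-\delta_n).$$

In particular, $s$, $r$ and all $a_n$ are positive.

Let $d\tau=\mathcal L\,dt$, and let a prime denote $d/d\tau$. In this time the parameters ascend $F$. Homogeneity of the head gives $\rho\rho'=Ds(1-\Delta)\ge D(F-K)$. If $\rho$ were bounded, then $\mathcal L\ge e^{-s}$ would be bounded below, and so would $d\rho^2/dt$. Hence $\rho$ increases to infinity.

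Use $\ell=\log\rho$ as time, and let a dot denote $d/d\ell$. Put $\vartheta=\|d(\zeta/\rho)/d\ell\|$. Since $F'\ge\|\zeta'\|^2=(\rho')^2(1+\vartheta^2)$,

$$\dot F\ge D(F-K)(1+\vartheta^2),\qquad\text{that is,}\qquad\frac d{d\ell}\log\frac{F-K}{\rho^D}\ge D\vartheta^2.$$

Also $F-K\le s\le C\rho^D$. It follows that

$$F-K\asymp s\asymp\rho^D,\qquad1-\delta_n\ge c,\qquad\int^\infty\vartheta^2d\ell<\infty.$$

The identity $d\rho^2/dt=2Ds(1-\Delta)e^{-F}$ now gives $e^{-C\rho^D}\le d\rho^D/dt\le e^{-c\rho^D}$ for large $t$. Integrating gives $\rho^D\asymp\log t$.

We have $\|\zeta'\|\le C\rho^{D-1}\le C\rho'$, so $\vartheta\le C$. Since $v=\rho^Dv(\zeta/\rho)$, we get $\|\dot u\|\le C\vartheta$ and $|\dot s/s|\le C$.

Finally, with $k=\rho^2/(D(1-\Delta))\asymp\rho^2$,

$$\dot\theta=-kg,\qquad r\dot r=kLE,\qquad\dot G=-k\|g\|^2+(\Delta-G)\frac{\dot s}s+\nabla_uG^\top\dot u.\tag{8}$$

Thus $r$ increases, and so $H_n^2\le Cr^{2L}$. This gives $E\ge cr^{-2L}$ and $\frac d{d\ell}r^{2L+2}\ge c\rho^2$. Hence $r\ge c\rho^{1/(L+1)}$.

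**Step 2: collapse.** Let $U=r^2/\rho^2$. By Lemma 1 and $1-\delta_n\ge c$, we have $S\asymp G$. By (6), $\|g\|\ge S/r$. By (7),

$$|\nabla_uG^\top\dot u|\le\tfrac k2\|g\|^2+C\vartheta^2U.$$

Using $\Delta-G\le K/s$ in (8), we obtain

$$\dot G\le-c_1\frac{G^2}U+C\vartheta^2U+C\rho^{-D},\qquad\dot U\le C_1G-2U.$$

Choose $c_2\in(0,1)$ with $2\sqrt{c_1c_2}\ge(C_1+1)c_2$. Then $c_1G^2/U+c_2U\ge(C_1+1)c_2G$. So $W=G+c_2U$ satisfies

$$\dot W\le(-c_2+C\vartheta^2)W+C\rho^{-D}.$$

Since $\vartheta^2$ is integrable, Grönwall's inequality gives $G=o_\rho$ and $U=o_\rho$.

**Step 3: the readout direction settles.**

**Claim 1.** If $\sqrt G=O(\rho^{-\kappa})$ with $0<\kappa<1$, then $\|\dot u\|=O(\rho^{-\kappa'})$ for every $\kappa'<\kappa$.

*Proof.* Without a gain, $\dot u=-\nabla_uG/(D(1-\Delta))$. With either kind of gain, $d\tau/d\ell\asymp1$. For a scalar gain, $u'=-(|\sigma|/\|w\|)\nabla_uG$, and $|\sigma|\asymp\|w\|$ because $s\asymp\rho^2$. These two cases follow from (7).

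For a vector gain, $v_i'=(\sigma_i^2+w_i^2)z_i$, where $z=\nabla_vF=(1-\Delta)u-\nabla_uG$. The flow conserves $\sigma_i^2-w_i^2$, so $\sigma_i^2+w_i^2=2|v_i|+O(1)$. Therefore

$$u'=X(u)+O(\rho^{-\kappa}),\qquad X(u)=2\big(|u|\odot u-\|u\|_3^3u\big),\qquad s'/s=2\|u\|_3^3+o(1).$$

The field $X$ is the spherical gradient of the $C^2$ function $\frac23\|u\|_3^3$, and the error term is integrable in $\tau$. So $\int\|X(u)\|^2d\tau<\infty$. Since $u'$ is bounded, $X(u)\to0$.

The zeros of $X$ are the finitely many unit vectors whose nonzero entries have equal magnitude. Hence $u$ converges to one of them, $\bar u$, with say $j$ nonzero entries. Put $\Lambda=2/\sqrt j$. On the tangent space at $\bar u$, the derivative of $X$ is symmetric. It equals $\Lambda$ on vectors supported in the support of $\bar u$, and $-\Lambda$ on vectors supported outside it. Also $s'/s\to\Lambda$, so $\rho=e^{(\Lambda/2+o(1))\tau}$.

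Fix $b$ with $\max(\kappa',0)\Lambda/2<b<\kappa\Lambda/2$, and let $\tilde u$ be the projection of $u$ onto $\bar u^\perp$. Solve for its stable part forward from a large time $\tau_1$, and for its unstable part backward from infinity. This gives

$$\|\tilde u(\tau)\|\le Ce^{-b\tau}+c_3\int_{\tau_1}^\infty e^{-\Lambda|\tau-\tau_2|}\|\tilde u(\tau_2)\|\,d\tau_2,$$

where $c_3$ is arbitrarily small if $\tau_1$ is large. The integral operator has norm at most $2c_3/(\Lambda-b)<1$, both in the supremum norm and in the supremum norm weighted by $e^{b\tau}$. Iterating gives $\|\tilde u\|=O(e^{-b\tau})$. Hence $\|u'\|=O(\rho^{-\kappa'})$. ∎

By Step 2 and Claim 1, $\|\dot u\|=O(\rho^{-\kappa})$ for some $\kappa\in(0,1)$.

**Step 4: the part of $V$ orthogonal to the readout.** Differentiating $\|B\|^2=\|V\|^2-\|V^\top u\|^2$ and using (6) gives

$$\tfrac12\tfrac d{d\ell}\|B\|^2=-kE_\perp-\dot u^\top BA.\tag{9}$$

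So $\frac d{d\ell}\|B\|\le r\|\dot u\|\le Cr^{1-\kappa/2}\rho^{-\kappa/2}$, using $r\le C\rho$. As $r$ increases, integration gives $\|B\|\le Cr^{1-\kappa/2}$. With $r\ge c\rho^{1/(L+1)}$, this shows $\|B\|/r=o_\rho$. ∎

## C. Proof of Lemma 3

By Lemma 2, $S=(2+o_\rho)\Delta$. By (6) and $\langle g,\theta\rangle\le0$, we have $0\le E_\perp\le\|B\|\|g_\perp\|=o_\rho\,\alpha G$. Therefore

$$|\chi-2\Delta/G|\le o_\rho(1+\alpha),\qquad0\le\chi\le C.\tag{10}$$

**Step 1: if $D<D_*$, then $sG=o_\rho$.** In this case the head has no gain, so $s=\rho^D$ and $\nabla_uG^\top\dot u\le0$. Put

$$T=sG,\qquad\bar T=s\Delta\ge T,\qquad P=sr^2/\rho^2.$$

By (6), the inner product of $-g$ with $\theta-L(B,0)$ is $LS$. This vector has norm $(1+o(1))r$, so $\|g\|\ge(2L+o(1))\Delta/r$. Now (8) gives

$$\dot T\le D\bar T-\Big(\frac{4L^2}D+o(1)\Big)\frac{\bar T^2}P,\qquad\dot P\le\Big(\frac{4L}D+o(1)\Big)\bar T-(2-D)P.$$

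For $W_1=T+\frac{D^2}{4L}P$, it follows that

$$\dot W_1\le(2D+o(1))\bar T-\Big(\frac{4L^2}D+o(1)\Big)\frac{\bar T^2}P-\frac{D^2(2-D)}{4L}P.$$

By the arithmetic-geometric mean inequality, the two subtracted terms sum to at least $(2\sqrt{LD(2-D)}+o(1))\bar T$. The strict inequality $\sqrt{LD(2-D)}>D$ is equivalent to $D<D_*$. Reserving a small fraction of the last term, we get $\dot W_1\le-c(\bar T+P)\le-cW_1$ for large $\ell$. So $T=o_\rho$. By Lemma 1,

$$\lambda_n=\omega_n+o_\rho,\qquad\Delta/G=1+o_\rho\qquad(D<D_*).\tag{11}$$

**Step 2: an almost monotone quantity.** Define

$$M=r^{2L}G,\qquad Y=r^{2L+2}/\rho^2,\qquad\nu=kG/r^2\asymp M/Y.$$

Then $\dot r/r=L\nu\chi$ and $k\|g\|^2=\nu G(L^2\chi^2+\alpha^2)$. From (7) and (8),

$$\frac{\dot M}M\le\nu\big(L^2\chi(2-\chi)-\alpha^2\big)+\alpha\|\dot u\|+C\,\frac{\Delta-G}G.$$

We bound the terms for large $\ell$.

- By (10) and $\Delta\ge G$, we have $L^2\chi(2-\chi)\le\alpha^2/4+o_\rho$ and $\chi+\alpha^2\ge1$. The second bound gives $\nu\le\dot r/(Lr)+\nu\alpha^2$. Since $r\le C\rho$, it follows that $\nu\,o_\rho\le Cr^{-\kappa}\dot r/r+\nu\alpha^2/4$ for some $\kappa>0$.
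- We have $\alpha\|\dot u\|\le\nu\alpha^2/4+\|\dot u\|^2/\nu$, and $M\|\dot u\|^2/\nu\le o_\rho Y$.
- If $D<D_*$, then $M(\Delta-G)/G\le o_\rho M$ by (11). If $D>D_*$, then
$$M(\Delta-G)/G\le Kr^{2L}/s\le C\rho^{D_*-D}Y^{L/(L+1)}\le o_\rho(1+Y).$$

Combining these bounds, and differentiating $Y$, we obtain

$$\dot M\le-\tfrac14M\nu\alpha^2+\big(o_\rho+Cr^{-\kappa}\dot r/r\big)(1+M+Y),\qquad\dot Y\le CM-2Y.$$

The second inequality bounds $Y$ by a constant times one plus the running maximum of $M$. The coefficient $o_\rho+Cr^{-\kappa}\dot r/r$ is integrable. Grönwall's inequality, applied to that running maximum, shows that $M$ and $Y$ are bounded.

They are also bounded away from zero: $Y$ by Lemma 2, and $M$ because $\delta_n\ge\varepsilon/(2H_n^2)\ge cr^{-2L}$. Hence $M\asymp Y\asymp\nu\asymp1$. In particular, $r\asymp\rho^{1/(L+1)}$, $\dot r/r\le C$ and $sG\asymp\rho^{D-D_*}$. On both sides of the threshold we now have

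$$\dot M\le-c\alpha^2+o_\rho,\qquad\Delta/G=1+o_\rho,\qquad|\chi-2|\le o_\rho(1+\alpha).\tag{12}$$

So $M$ converges to some $M_\infty>0$, and $\int^\infty\alpha^2d\ell<\infty$.

**Step 3: consequences.** Since $\delta_n\le Cr^{-2L}$, equation (2) gives $a_n\asymp H_n\asymp r^L$ and $\|b_n\|\le C$. Claim 1 applies with $\kappa=L/(L+1)$, so $r\|\dot u\|=o_\rho$. By (9), $B$ is bounded and $\int^\infty kE_\perp d\ell<\infty$. Since $kE_\perp\asymp r^2\sum_n\lambda_n\|b_n\|^2$, we conclude that

$$\int^\infty\Big(\alpha^2+r^2\sum_n\lambda_n\|b_n\|^2\Big)d\ell<\infty.\tag{13}$$

∎

## D. Proof of Theorem 2

The curve $u$ has finite length because $\|\dot u\|=o_\rho$. The direction $\hat\theta=\theta/r$ has speed $\nu\alpha$, so it remains to show $\int^\infty\alpha\,d\ell<\infty$. We use the curve-selection argument of Kurdyka (1998), with a power-law correction of the kind used by Kurdyka et al. (2000).

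Choose $\kappa>0$ such that all $o_\rho$ terms in (12) are $O(\rho^{-3\kappa})$. Put

$$\tilde M=M-M_\infty+\rho^{-2\kappa},\qquad\tilde\alpha=\alpha+\rho^{-\kappa}.$$

For large $\ell$, we have $d\tilde M/d\ell\le-c\tilde\alpha^2$. Thus $\tilde M$ decreases strictly to zero.

Let $\mathcal S$ be the set of tuples $(\rho,s,u,\theta,J)$ with $\rho\ge1$, $\|u\|=1$ and $J\in\partial\Phi(\xi)$ that satisfy

$$s/\rho^D,\ Y,\ M\in[C^{-1},C],\qquad\Delta/G-1\le C\rho^{-3\kappa},\qquad|\chi-2|\le C\rho^{-3\kappa}(1+\alpha).$$

This set is definable. For a suitable $C$, it contains the trajectory at almost every large time. Define

$$\psi(q)=\inf\{\tilde\alpha:\ \text{tuples in }\mathcal S\text{ with }\tilde M=q\}.$$

The set of levels $q>0$ that are attained is definable and accumulates at $0$, so it contains an interval $(0,q_0)$.

By definable choice, there is a definable curve in $\mathcal S$, parameterized by $q$, on which $\tilde M=q$ and $\tilde\alpha\le\psi(q)+q$. By the monotonicity theorem, $\rho$, $s$, $r$ and the coordinates of $u$ and $\hat\theta$ are $C^1$ and monotone on it for small $q$ (van den Dries, 1998).

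Let a prime now denote $d/dq$. The chain rule gives, for almost every $q$,

$$1=M\Big[L(2-\chi)\frac{r'}r+\frac{r\langle g_\perp,\hat\theta'\rangle}G+\frac{\Delta-G}G\frac{s'}s+\frac{\nabla_uG^\top u'}G\Big]-2\kappa\rho^{-2\kappa}\frac{\rho'}\rho.$$

By (7) and the definition of $\mathcal S$,

$$\frac1{\tilde\alpha}\le C\Big[\|\hat\theta'\|+\|u'\|+\rho^{-\kappa}\Big(\frac{|r'|}r+\frac{|s'|}s+\frac{|\rho'|}\rho\Big)\Big].$$

Both $r$ and $s$ are comparable to positive powers of $\rho\ge1$. So the right side is bounded by a sum of absolute derivatives of bounded monotone functions, and is integrable. Hence $\int_0dq/(\psi(q)+q)<\infty$.

By o-minimality, either $\psi(q)\ge q$ for all small $q$, or $\psi(q)<q$ for all small $q$. The second alternative contradicts integrability. Therefore $\int_0dq/\psi(q)<\infty$. Along the trajectory,

$$\int^\infty\tilde\alpha\,d\ell\le C\int^\infty\frac{-d\tilde M/d\ell}{\psi(\tilde M)}\,d\ell=C\int_0\frac{dq}{\psi(q)}<\infty.$$

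So $\hat\theta$ has finite length. By Lemma 3, its limit has the stated form and $a_n(\bar\eta)>0$. Finally, $r^{-L}V\phi(\xi;x)\to\bar u\bar A^\top\phi(\bar\xi;x)$ and $r\to\infty$, which gives the two displayed limits. ∎

## E. Proof of Theorem 3

By (13), there is a sequence of times tending to infinity, at which (8) holds, along which

$$\alpha\to0,\qquad r^2\sum_n\lambda_n\|b_n\|^2\to0.\tag{14}$$

Write $\hat\Phi=\Phi(\xi/r)$, $\hat J=r^{2-L}J\in\partial\Phi(\xi/r)$ and $\bar a_n=a_n(\bar\eta)$. Passing to a subsequence, assume $\lambda\to\bar\lambda$ and $\hat J\to\bar J\in\partial\Phi(\bar\xi)$. By (12), $\chi\to2$. Hence

$$-\frac{rg}{2LG}=\frac\chi2\hat\theta-\frac{rg_\perp}{2LG}\to(\bar u\bar A^\top,\bar\xi).\tag{15}$$

Define

$$\hat\mu_n=\frac{r^L\lambda_n(\|b_n\|^2+\varepsilon)}{2LGH_n^3},\qquad\pi_n=\frac{r^L\lambda_na_nb_n}{2LGH_n^3},\qquad\Pi=(\pi_1,\dots,\pi_N),\qquad Z=\frac{B^\top\Pi}r.$$

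Substitute (5) into (15). The part of the $V$-component along $u$, the part orthogonal to $u$, and the $\xi$-component give respectively

$$\hat\Phi\hat\mu\to\bar A,\qquad\Pi\hat\Phi^\top\to0,\qquad\hat J^*\big[(A/r)\hat\mu^\top-Z\big]\to\bar\xi.\tag{16}$$

**The multipliers.** By (14),

$$\hat\mu_n\to\mu_n:=\frac{\varepsilon\bar\lambda_n}{2LM_\infty\bar a_n^3}.$$

If $D<D_*$, then $\bar\lambda=\omega$ by (11), so $\mu$ is admissible for the harmonic margin.

If $D>D_*$, take $n$ with $\bar\lambda_n>0$. For every $j$, the ratio $\lambda_j/\lambda_n$ is bounded, so $\delta_j\le\delta_n+C/s$. Also $r^{2L}/s\to0$, and $b_n\to0$ by (14). Using (2),

$$\frac\varepsilon{2\bar a_j^2}\le\liminf r^{2L}\delta_j\le\lim r^{2L}\delta_n=\frac\varepsilon{2\bar a_n^2}.$$

Thus $\bar a_n=\min_j\bar a_j$, and $\mu$ is admissible for the hard margin.

**The matrices $Z$.** By (16), $Z\hat\Phi^\top\to0$. Lemma 3 gives $\|\pi_n\|\le Cr^L\lambda_n\|b_n\|$, which is $o(r^{L-1})$ by (14). So $(\hat\Phi^\top Z)_{jn}=r^{-L}b_j^\top\pi_n\to0$. Together with (16), this proves (4). Since $B$ is bounded, we also have

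$$\|Z\|=o(r^{L-2}).\tag{17}$$

**The three cases.** It suffices to show $\hat J^*Z\to0$, since then $\bar\xi=\bar J^*[\bar A\mu^\top]$.

1. If $L=2$, this follows from (17).

2. Where the rank is constant, the pseudoinverse $\Phi^+$ is continuous. Every matrix $Q$ in the range of a Jacobian is tangent to the fixed-rank manifold, meaning that $(I-\Phi\Phi^+)Q(I-\Phi^+\Phi)=0$. This identity passes to Clarke Jacobians by limits and convex combinations. Hence, for $Q$ in the range of $\hat J$,
$$Q=Q\hat\Phi^+\hat\Phi+\hat\Phi\hat\Phi^+Q(I-\hat\Phi^+\hat\Phi).$$
It follows that $|\langle Z,Q\rangle|\le C\big(\|Z\hat\Phi^\top\|+\|\hat\Phi^\top Z\|\big)\|Q\|=o(\|Q\|)$.

3. Let $P_0$ be the projection onto $w(0)^\perp$. The gradient of $v^\top\mathcal N(h)$ in $h$ is a combination of $v$ and $h$, and its gradient in $w$ is a multiple of $h$. So on bounded time intervals, the derivatives of $P_0w$ and $P_0V$ have norm at most $C(\|P_0w\|+\|P_0V\|)$. Both start at zero and therefore stay zero. Thus $B=0$ and $Z=0$. ∎

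## F. Auxiliary Calculation for Example 2

Let $\Sigma=\operatorname{diag}(1,-1)$. The orthogonal map $(w,V)\mapsto(\Sigma w,\Sigma V\Sigma)$ exchanges the losses of the two samples. The loss is smooth where $v\ne0$, so the flow preserves the fixed set $\{w_2=0,\ V=\operatorname{diag}(A_1,B_2)\}$.

On this set, with $v_1>0$, both samples have margin $sa/\sqrt{a^2+b^2+1}$, where

$$a=A_1\xi_1^{L-2}(\xi_1+\xi_2),\qquad b=B_2\xi_1^{L-2}\xi_2.$$

After a change of time, the backbone ascends $\log a-\frac12\log(1+b^2)$. In particular,

$$B_2'=-\frac{b^2}{B_2(1+b^2)},\qquad\xi_1'=\frac{L-2}{\xi_1(1+b^2)}+\frac1{\xi_1+\xi_2},\qquad\xi_2'=\frac1{\xi_1+\xi_2}-\frac{B_2^2\xi_1^{2L-4}\xi_2}{1+b^2}.$$

Start from $A_1=1$, $B_2=2$ and $\xi=(\Xi,0)$ with $\Xi$ large. Take $v_1$ large enough that Assumption 3 holds at time zero. We claim that the trajectory remains in the region

$$1\le B_2\le2,\qquad\xi_1\ge\Xi,\qquad0\le\xi_2\le4\xi_1^{3-2L}.$$

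In this region, $0\le b\le8\xi_1^{1-L}\le1$ and $1/(2\xi_1)\le\xi_1'\le(L-1)/\xi_1$. So $B_2$ is nonincreasing, and its total decrease is at most

$$128\int_\Xi^\infty\xi_1^{3-2L}\,d\xi_1<1.$$

This is where $L\ge3$ is used.

At $\xi_2=0$ we have $\xi_2'>0$. At $\xi_2=4\xi_1^{3-2L}$ we have $\xi_2'\le-1/\xi_1$, while this boundary moves at a rate of at least $-C\xi_1^{1-2L}>-1/\xi_1$. The claim follows.

Thus $\xi_2$ is bounded. By Lemma 3 and Theorem 2, $\bar\xi_2=0$, $\bar A=(\bar A_1,0)$, and $\bar A_1,\bar\xi_1>0$. At a KKT point we would have

$$0=\bar\xi_2=\sum_n\mu_n\frac{\partial a_n}{\partial\xi_2}(\bar\eta)=(\mu_1+\mu_2)\bar A_1\bar\xi_1^{L-2}>0,$$

which is impossible. ∎
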